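\documentclass[10pt,onecolumn,notitlepage,aps,pra,nofootinbib]{revtex4-1}
\usepackage[hmargin=2.5cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theo}{Theorem}

\begin{document}

\title{A short proof of the one-half bound for funding by average rates
with concave productivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a fixed budget shared among research units whose productivity
functions are concave, non-decreasing and zero at the origin.
Navascu\'es and Budroni proved that, if the units' outputs per euro are made
as equal as their individual budget caps allow, then the total output is at
least half of the best possible. We prove their theorem in one paragraph, by
comparing every unit with the funded unit of lowest output per euro. The
argument treats arbitrary caps directly and requires no smoothness, inverse
functions, approximation or variational inequality. A small modification
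gives the same bound when the units also have guaranteed minimum budgets.
\end{abstract}

\maketitle

\section{Introduction}

An agency that wants the most science for its money would like to know what
each applicant could do with one more euro. What it can observe is what each
applicant did with the euros already received. The first quantity is a
marginal rate and the second is an average rate. Under diminishing returns
the two can be very different, so one has to ask how much is lost by acting
on the second.

Navascu\'es and Budroni answered this question in their study of grant
schemes based on past performance \cite{NB}. They model each research unit by
a concave, non-decreasing productivity function that vanishes at zero. Their
Theorem~1 says that equalizing the average rates, as far as individual budget
caps permit, secures half of the optimal productivity. The proof, in their
Appendices B and C, starts with uncapped budgets and invertible rate
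functions. It restates the claim in terms of the inverses, splits the
population at a weighted median, and shows by differentiation that an
auxiliary function is monotone. Caps and general rates are then reached by
deforming the productivity functions and taking a limit.

Bounds of this kind have a long history in game theory. Vetta showed that,
for monotone submodular welfare, equilibria achieve half of the optimum when
the players share that welfare and each is paid at least its marginal
contribution \cite{Vetta}. Kleinberg and Oren studied the losses caused by
equal sharing of scientific credit \cite{KO}, and Bachrach, Syrgkanis and
Vojnovi\'c obtained the factor $1/2$ for proportional sharing of concave
project values \cite{BSV}. Courcoubetis and Dimakis found the same factor in
a class of non-atomic games with a single type of player, using a convex
program that characterizes the equilibria \cite{CD}.

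The closest method to ours is that of Correa, Schulz and Stier-Moses
\cite{CSS}, who gave short proofs of the selfish routing bounds of Roughgarden
and Tardos \cite{RT}. They combine a variational inequality for the
equilibrium with an estimate for each resource, which they then sum. Summing
such estimates is also the basis of Roughgarden's smoothness arguments
\cite{Rough}. This recipe adapts readily to research funding, and the idea of
a term-by-term estimate is borrowed from it. Our contribution is a proof of
the theorem of \cite{NB} that dispenses with both the original machinery and
the variational inequality. It uses a single number, the lowest average rate
among the funded units, and invokes no outside result.

We describe the model in Sect.~\ref{prod}. In Sect.~\ref{alloc} we state the
theorem and explain why it holds. In Sect.~\ref{disc} we compare the argument
with the variational one and note two by-products, before concluding. The
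proof of the theorem is Appendix~\ref{proof}.

\section{Productivity functions and their average rates}
\label{prod}

There are $N$ research units, or players. Given $t\geq 0$ euros, player $i$
produces an amount $g_i(t)$ of science. As in \cite{NB}, we assume throughout
that
\begin{itemize}
\item[(a)] $g_i(0)=0$;
\item[(b)] $g_i$ is non-decreasing;
\item[(c)] $g_i$ is concave.
\end{itemize}
The \emph{average rate} of player $i$ is $f_i(t)=g_i(t)/t$ for $t>0$.
For $0<s<t$, conditions (a) and (c) give $g_i(s)\geq\frac{s}{t}g_i(t)$, that
is, $f_i(s)\geq f_i(t)$. We may therefore set
$f_i(0)=\lim_{t\downarrow 0}f_i(t)\in[0,\infty]$, and then
\begin{equation}
f_i(t)\leq f_i(s)\qquad\text{for } 0\leq s\leq t.
\label{rates}
\end{equation}
The functions $g_i$ are allowed to have kinks, linear or flat stretches, and
a jump at the origin.

\section{Allocating funds by average rates}
\label{alloc}

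Fix a total budget $X>0$ and caps $X_i^+\in[0,\infty]$ with
$\sum_iX_i^+\geq X$. The configurations allowed by these \emph{capped funding
conditions} form the set
\begin{equation}
B=\Big\{x\in\mathbb{R}^N:\ \sum_ix_i=X,\quad 0\leq x_i\leq X_i^+
\text{ for all } i\Big\}.
\end{equation}
When all caps are infinite, the funding conditions are called \emph{free}. We
write $g(x)=\sum_ig_i(x_i)$ for the total productivity and
$g^\star(X)=\sup_{y\in B}g(y)$ for its optimal value.

Call $x\in B$ \emph{balanced} if no money can be moved from a player to
another player with a higher rate:
\begin{equation}
f_i(x_i)\leq f_j(x_j)\qquad\text{whenever } x_i<X_i^+ \text{ and } x_j>0.
\label{bal}
\end{equation}
This is condition (9) of \cite{NB} in contrapositive form. There, such a
configuration is obtained by solving
\begin{equation}
\text{maximize }\ \sum_iG_i(x_i)\ \text{ over } x\in B,
\qquad G_i(t)=\int_0^tf_i(s)\,ds,
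\label{pot}
\end{equation}
which makes sense when the integrals are finite. For completeness, we check in
Appendix~\ref{max} that every solution of (\ref{pot}) is balanced. We let
$x^\sharp$ be \emph{any} balanced configuration and put
$g^\sharp(X)=g(x^\sharp)$, so both descriptions are covered.

\subsection*{Example}

The following is a continuous variant of an example in \cite{NB}. Take two
players, free funding conditions and $X=1$, with $g_1(t)=\min(t/\delta,1)$ and
$g_2(t)=t$, where $0<\delta<1$. Player 2 always has rate $1$, while the rate
of player 1 exceeds $1$ until it holds the entire budget. The only balanced
configuration is thus $(1,0)$, with productivity $1$. On the other hand,
$(\delta,1-\delta)$ yields $2-\delta$. For small $\delta$, almost half of the
attainable output is lost.

\medskip
Nothing worse can happen.

\begin{theo}[Navascu\'es and Budroni \cite{NB}]
\label{main}
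Let $g_1,\dots,g_N$ satisfy (a)--(c). Under capped funding conditions, every
balanced configuration $x^\sharp$ satisfies
\begin{equation}
g^\sharp(X)\geq\frac12\,g^\star(X).
\end{equation}
\end{theo}

The reason is easy to put into words. Redistribute the budget in any
admissible way. The players who get no raise produce, together, at most the
old total. Those who do get a raise were below their caps, so their rates were
no better than the worst rate of a funded player, and a raise cannot improve a
rate. Even with the whole budget, they too would produce at most the old
total. Appendix~\ref{proof} says this in formulas. By the example, the
constant $1/2$ is optimal.

\section{Discussion}
\label{disc}

\subsection{Comparison with the variational argument}

Transposed to the present problem, the method of \cite{CSS} has two steps. The
first establishes, for all $y\in B$, the variational inequality
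\begin{equation}
\sum_if_i(x_i^\sharp)(y_i-x_i^\sharp)\leq 0.
\label{vi}
\end{equation}
This is done either by differentiating the objective of (\ref{pot}), or by
extracting a threshold from (\ref{bal}) and examining the sign of each term.
The second step proves and sums the estimates
$g_i(y_i)\leq g_i(x^\sharp_i)+f_i(x^\sharp_i)y_i$.

That route is already much shorter than the original one. Our further saving
is the removal of its first step. We replace the $N$ coefficients
$f_i(x^\sharp_i)$ by one finite constant $r$, after which the linear terms add
up to $rX$ whatever $y$ is. Note also that concavity enters our proof only
through (\ref{rates}).

\subsection{A guarantee for the rule of three}

Assume free funding conditions. The \emph{rule of three} of \cite{NB} passes
from the budgets $x^k$ at one grant call to
$x_i^{k+1}=Xg_i(x_i^k)/g(x^k)$ at the next. Suppose that $g(x^k)>0$ and that
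all $x_i^k>0$, and let $\rho_k=\max_ix_i^{k+1}/x_i^k$ be the largest factor by
which a budget grows. Then every rate $f_i(x_i^k)$ is at most
$r=\rho_k\,g(x^k)/X$. Such a bound on the rates is all that is needed for
Eq.~(\ref{key}) below, with $x=x^k$. Summing that equation over $i$ gives
\begin{equation}
g(x^k)\geq\frac{g^\star(X)}{1+\rho_k}.
\end{equation}
Within this deterministic model, the agency can thus read a guarantee from its
own accounts, without waiting for convergence.

\subsection{Minimum budgets}

Theorem~\ref{main} remains true under the general funding conditions
$0\leq X_i^-\leq x_i\leq X_i^+$, $\sum_ix_i=X$. Here, following \cite{NB}, the
requirement $x_j>0$ in (\ref{bal}) becomes $x_j>X_j^-$. The necessary changes
to the proof are given in Appendix~\ref{floors}.

\section{Conclusion}

For concave, non-decreasing productivities that vanish at zero, the one-half
bound comes down to two observations: less money cannot increase a player's
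output, and more money cannot increase its average rate. Each observation
accounts for one copy of $g^\sharp(X)$ in the inequality
$g^\star(X)\leq 2g^\sharp(X)$. The convergence and security of the grant
policies of \cite{NB} are separate questions, which we have not revisited.

\appendix

\section{Proof of Theorem \ref{main}}
\label{proof}

Write $x=x^\sharp$, and let $r$ be the lowest rate $f_j(x_j)$ among the
players with $x_j>0$. Then $g(x)=\sum_{j:x_j>0}x_jf_j(x_j)\geq rX$. For every
$y\in B$ and every $i$ we have
\begin{equation}
g_i(y_i)\leq g_i(x_i)+ry_i.
\label{key}
\end{equation}
Indeed, if $y_i\leq x_i$, then $g_i(y_i)\leq g_i(x_i)$ by (b). If $y_i>x_i$,
then $x_i<X_i^+$, so (\ref{rates}) and (\ref{bal}) give
$f_i(y_i)\leq f_i(x_i)\leq r$, that is, $g_i(y_i)\leq ry_i$. Summing
(\ref{key}) over $i$, we obtain $g(y)\leq g(x)+rX\leq 2g(x)$.
\hfill$\square$

\section{Solutions of problem (\ref{pot}) are balanced}
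\label{max}

Assume that the $G_i$ are finite. Suppose that $x\in B$ violates (\ref{bal}),
so that $f_i(x_i)>f_j(x_j)$ for some $i,j$ with $x_i<X_i^+$ and $x_j>0$. The
rates are continuous on $(0,\infty)$ by concavity, and their values at $0$ are
defined as limits. Hence, for small $\epsilon>0$, we have
$f_i(x_i+\epsilon)>f_j(x_j-\epsilon)$, and moving $\epsilon$ euros from $j$ to
$i$ keeps the configuration in $B$. By (\ref{rates}), this transfer raises the
objective of (\ref{pot}) by at least
$\epsilon\,[f_i(x_i+\epsilon)-f_j(x_j-\epsilon)]>0$. So $x$ is not a solution.
\hfill$\square$

\section{The bound with minimum budgets}
\label{floors}

Let $x$ be balanced and $y$ admissible under the general funding conditions.
If $x_j=X_j^-$ for all $j$, then $y=x$ and we are done. Otherwise, let $r$ be
the lowest rate among the players with $x_j>X_j^-$. For every $i$,
\begin{equation}
g_i(y_i)\leq g_i(x_i)+r(y_i-X_i^-).
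\end{equation}
If $y_i\leq x_i$, this follows from (b). If $y_i>x_i$, then
$f_i(x_i)\leq r$ by balance, and (\ref{rates}) gives
\begin{equation}
g_i(y_i)\leq y_if_i(x_i)=g_i(x_i)+(y_i-x_i)f_i(x_i)
\leq g_i(x_i)+r(y_i-X_i^-).
\end{equation}
Summing over $i$ and using $\sum_iy_i=\sum_jx_j$, we find
\begin{equation}
g(y)-g(x)\leq r\sum_j(x_j-X_j^-)\leq\sum_{j:x_j>X_j^-}x_jf_j(x_j)\leq g(x),
\end{equation}
as required. \hfill$\square$

\end{document}
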